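# Relatively Complete Rely-Guarantee Reasoning for π-Core without Ghost Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Sanán, Zhang and Liu proved the soundness of a rely-guarantee proof system for π-Core, an event-based language for concurrent reactive systems. Their system is incomplete, and the classical remedy attaches ghost updates to the statements of event handlers. In this paper, we obtain completeness without such updates. We give a parallel rule in which ghost state is written only by a scheduler, at context switches, with no access to program counters. With assertions taken as sets, the resulting system derives exactly the valid specifications with a reflexive guarantee. For a system with $N$ control points in total, $N$ ghost bits suffice, even over infinite data. With two cores, the rule can require $N-7$ bits. When the number of cores is unrestricted, every sound method that knows the handlers only through rely-guarantee judgements needs $\Omega(N)$ bits in the worst case. For finite-control systems whose atomic blocks terminate, completeness extends to deadlock freedom and the absence of divergent events.

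## 1 Introduction

Operating system kernels and interrupt-driven controllers are *concurrent reactive systems*. Each core repeatedly selects an event and runs its handler, and handlers on different cores interleave on shared memory. A proof method for such systems should examine one handler at a time, and it should be able to verify every correct system.

The rely-guarantee technique [4] meets the first requirement. Zhao et al. [1] adapted it to events in the language π-Core. Their main theorem states that every derivable specification is valid, and they also give a sufficient condition for invariants. The later PiCore framework [2, 3] proves soundness for richer event structures. It lets handlers be written in third-party languages whose logics are reused unchanged. The converse of the theorem of [1] fails, and no additional rules that use only ghost-free specifications of the handlers can restore it (Section 4.2).

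Completeness is classical once auxiliary variables are allowed. Owicki [5] proved it for parallel programs, Stølen [6] and Xu, de Roever and He [7] for rely-guarantee systems, and Prensa Nieto [8] for parameterized programs. The systems of [6, 7] also address deadlock and termination. Recording program counters is enough [9], and Schüssele et al. [10] extract more economical ghost variables from global proofs. In these methods, ghost updates accompany individual statements, in the program text or in its proof. Iris-based logics are complete for closed programs (see [11, Theorem 2.5]), and they too update ghost state inside the proof of a thread. Trace-based logics [12] avoid auxiliary assignments by referring to unbounded histories. Complete assume-guarantee rules with finite interface automata exist for finite transition systems [13].

In this paper, we show that handlers need no ghost updates at all. We view a multicore execution as a preemptive one, driven by a *ghost scheduler*. At a context switch, the scheduler reads the shared state and updates its own memory. For a handler, a whole preemption is one environment step. The premises of our parallel rule are therefore ordinary rely-guarantee judgements about the original code. To our knowledge, this is the first completeness theorem for such judgements in which components never write the ghost state and its size is bounded by the size of the control alone.

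We use several earlier ideas. Observing a thread only at interruptions goes back to transition traces [14], and rely-guarantee reasoning about whole execution slices appears in [15]. Products of sets of control points occur in Cartesian abstraction [16] and in the territories of [10]. Our scheduler maintains such a product, and at each switch it recomputes one factor from the others and the current state. This resembles the use of weakest assumptions in [13], but it needs no record of earlier data.

The contributions are as follows. As in [1], assertions are arbitrary sets, so completeness is relative to reasoning about sets. Guarantees are assumed reflexive.

1. We strengthen the soundness theorem of [1] to soundness and completeness, for any set of cores and possibly infinite event sets. The proof system uses the sequential rules of [1], with two unnecessary premises removed, and one new rule. With $N$ control points, $N$ ghost bits suffice. An exact criterion for invariants follows. (Sections 3.3 and 3.4)

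2. We extend the equivalence to deadlock freedom and convergence of events, for finite-control systems whose atomic blocks terminate. (Section 3.5)

3. We show that the new rule can require $N-n-5$ bits on $n$ cores. For each fixed $n\ge2$, the upper bound is thus optimal up to an additive constant. (Section 4.1)

4. On a family with a growing number of cores, we show that $\Omega(N)$ bits are needed by every sound method that accesses handlers only through rely-guarantee judgements. (Section 4.2)

## 2 The π-Core Language

This section recalls the language of [1] and defines the size of a system.

### 2.1 Abstract Syntax

Let $\Sigma$ be the set of states. Below, $b$ and $g$ are subsets of $\Sigma$, $f$ is a function on $\Sigma$, $r$ is a relation on $\Sigma$, and $l$ is a label. Programs, events and event systems are given by

$$
\begin{aligned}
P &::= \mathbf{Basic}\ f \mid \mathbf{Nondt}\ r \mid \mathbf{Await}\ b\ P \mid P_1;;P_2 \mid \mathbf{Cond}\ b\ P_1\ P_2 \mid \mathbf{While}\ b\ P \mid \bot\\
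\mathcal E &::= \mathbf{Event}(l,g,P) \mid \lfloor P\rfloor\\
\mathcal S &::= \{\mathcal E_i\}_{i} \mid \mathcal E\oplus\mathcal S .
\end{aligned}
$$

An event set $\{\mathcal E_i\}_i$ may be infinite. Its members have the form $\mathbf{Event}(l,g,P)$, with *guard* $g$ and *body* $P$. We treat $\mathbf{Basic}\ f$ as $\mathbf{Nondt}$ applied to the graph of $f$.

Phrases of all three kinds are called *terms*. The *final* terms are $\bot$ and $\lfloor\bot\rfloor$. A *component* is a term in which $\bot$ does not occur. A *parallel system* $\mathcal{PS}$ assigns a component to each element of a non-empty set $\mathcal K$ of *cores*. In [1] these components are event systems. We also allow programs and events, so that terminating parallel programs are covered.

### 2.2 Operational Semantics

A configuration is a pair of a term and a state. We omit the event context of [1], since neither the enabling of transitions nor specifications depend on it. If $c$ is final, let $c\triangleright k$ be $k$. Otherwise let it be $c;;k$ for a program $c$, and $c\oplus k$ for an event $c$. The *actions* are the following transitions.

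| Action | Condition |
|---|---|
| $(\mathbf{Nondt}\ r,s)\to(\bot,s')$ | $(s,s')\in r$ |
| $(\mathbf{Await}\ b\ P,s)\to(\bot,s')$ | $s\in b$ and $(P,s)\to^*(\bot,s')$ |
| $(\mathbf{Cond}\ b\ P_1\ P_2,s)\to(P_i,s)$ | $i=1$ if $s\in b$, and $i=2$ otherwise |
| $(\mathbf{While}\ b\ P,s)\to(P;;\mathbf{While}\ b\ P,s)$ | $s\in b$ |
| $(\mathbf{While}\ b\ P,s)\to(\bot,s)$ | $s\notin b$ |
| $(c\triangleright k,s)\to(c'\triangleright k,s')$ | $(c,s)\to(c',s')$ |
| $(\lfloor P\rfloor,s)\to(\lfloor P'\rfloor,s')$ | $(P,s)\to(P',s')$ |
| $(\mathbf{Event}(l,g,P),s)\to(\lfloor P\rfloor,s)$ | $s\in g$ |
| $(\mathcal S,s)\to(\lfloor P\rfloor\oplus\mathcal S,s)$ | $\mathbf{Event}(l,g,P)\in\mathcal S$ and $s\in g$ |

Actions that originate in the last two rows are *triggers*. A configuration of a parallel system is a pair $(\vec c,s)$, where $\vec c$ has one term for each core. An action of core $\kappa$ is an action of $c_\kappa$ that leaves the other terms unchanged. The configuration is final if all its terms are.

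The set $L_\kappa$ of *control points* of core $\kappa$ consists of the terms obtainable from $\mathcal{PS}(\kappa)$ by zero or more actions, with arbitrary state changes in between. A system has *finite control* if $\mathcal K$ and all its event sets are finite. Its *size* is then $N=\sum_\kappa|L_\kappa|$. A non-final control point is determined by a position in the text, so $N$ is at most linear in the length of the system.

For a non-empty set $H$ and a relation $r$ on $\Sigma$, put
$$r^H=\{((s,h),(s',h))\mid (s,s')\in r,\ h\in H\}.$$
We write $c^H$ for the term $c$ read over $\Sigma\times H$, with $b\times H$ for each set $b$ and $r^H$ for each relation $r$. It has the actions of $c$, and it neither reads nor changes $h$. We identify its control points with those of $c$.

### 2.3 Computation

A *computation* is a finite or infinite sequence of configurations in which each step is an action or an *environment step*. An environment step changes only the state. A computation of $\sharp$ is a *$(pre,R)$-computation* if it starts in $\{\sharp\}\times pre$ and its environment steps lie in $R$. Its configurations are called *reachable*. Here and below, a step lies in a relation if its pair of states does.

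## 3 Compositional Verification with Ghost Schedulers

We first recall specifications and present the proof rules. We then prove soundness and completeness, and apply the same construction to invariants, deadlock and convergence.

### 3.1 Rely-Guarantee Specification

Let $\sharp$ be a component or a parallel system. A judgement is *valid*, written $\models\sharp\ \mathbf{sat}\ \langle pre,R,G,pst\rangle$, if the following hold in every $(pre,R)$-computation of $\sharp$:

- every action lies in $G$;
- every final configuration has its state in $pst$.

This is the notion of [1]. From now on, **all guarantees $G$ are reflexive**, as the rules of [1] for basic events and event sets already require. A set $p$ is *stable* under $R$ if $s\in p$ and $(s,s')\in R$ imply $s'\in p$. We write $Id$ for the identity relation and $UNIV$ for the universal set or relation.

### 3.2 Compositional Proof Rules

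In the sequential rules below, $c:\langle p,q\rangle$ abbreviates $\vdash c\ \mathbf{sat}\ \langle p,R,G,q\rangle$, and stability is under $R$. Each rule concludes $c:\langle p,q\rangle$.

| Rule | Term $c$ | Premises |
|---|---|---|
| Nondt | $\mathbf{Nondt}\ r$ | $p,q$ stable; $s\in p$ and $(s,s')\in r$ imply $s'\in q$ and $(s,s')\in G$ |
| Await | $\mathbf{Await}\ b\ P$ | $p,q$ stable; for all $v$, $\vdash P\ \mathbf{sat}\ \langle p\cap b\cap\{v\},Id,UNIV,\{s\in q: (v,s)\in G\}\rangle$ |
| Seq | $c_1\triangleright c_2$ | $c_1:\langle p,m\rangle$; $c_2:\langle m,q\rangle$ |
| Cond | $\mathbf{Cond}\ b\ P_1\ P_2$ | $p$ stable; $P_1:\langle p\cap b,q\rangle$; $P_2:\langle p\setminus b,q\rangle$ |
| While | $\mathbf{While}\ b\ P$ | $p,q$ stable; $P:\langle p\cap b,p\rangle$; $p\setminus b\subseteq q$ |
| BasicEvt | $\mathbf{Event}(l,g,P)$ | $p$ stable; $P:\langle p\cap g,q\rangle$ |
| Inner | $\lfloor P\rfloor$ | $P:\langle p,q\rangle$ |
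| EvtSet | $\{\mathcal E_i\}_i$ | $p$ stable; $\mathcal E_i:\langle p,p\rangle$ for all $i$ |

The rule Conseq allows us to shrink the pre-condition and the rely, and to enlarge the guarantee and the post-condition.

These are instances of the rules of [1], with two premises omitted. Nondt no longer requires a successor state to exist. EvtSet no longer constrains $q$, since an event set never terminates. The new ingredient concerns parallel composition.

**Definition 1 (Ghost Scheduler).** A ghost scheduler consists of a set $H$, an element $h_0\in H$, and functions $own:H\to\mathcal K$ and $\sigma:\Sigma\times H\times\mathcal K\to H$ such that $own(\sigma(s,h,\kappa))=\kappa$. We define
$$O_\kappa=\{(s,h)\mid own(h)=\kappa\},\qquad Sw=\{((s,h),(s,\sigma(s,h,\kappa)))\mid s\in\Sigma,\ h\in H,\ \kappa\in\mathcal K\}.$$
The members of $Sw$ are *switches*. For a relation $T$ on $\Sigma\times H$, let $T{\upharpoonright}\kappa=T\cap(O_\kappa\times O_\kappa)$.

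A scheduler must allow a switch to any core at any time, so it excludes no interleaving. It sees neither control points nor the actions performed between two switches.

**Rule Sched.** Conclude $\vdash\mathcal{PS}\ \mathbf{sat}\ \langle pre,R,G,pst\rangle$ from a ghost scheduler, sets $p_\kappa,q_\kappa$ and relations $R_\kappa,G_\kappa$ that satisfy the following for all $\kappa$.

- **(S1)** $\vdash\mathcal{PS}(\kappa)^H\ \mathbf{sat}\ \langle p_\kappa\cap O_\kappa,\ R_\kappa{\upharpoonright}\kappa,\ G_\kappa,\ q_\kappa\rangle$.
- **(S2)** $R_\kappa$ is transitive and contains $Sw\cup R^H$.
- **(S3)** $p_\kappa$ and $q_\kappa$ are stable under $R_\kappa$.
- **(S4)** $G_\kappa{\upharpoonright}\kappa\subseteq G^H$, and $G_\kappa{\upharpoonright}\kappa\subseteq R_j$ for all $j\ne\kappa$.
- **(S5)** $pre\times\{h_0\}\subseteq\bigcap_j p_j$ and $\bigcap_j q_j\subseteq pst\times H$.

Only (S1) mentions the code. An environment step in (S1) can cover the entire period from the suspension of $\kappa$ to its resumption.

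As an example, let cores 1 and 2 each execute $x:=x+1$, starting from $x=0$, with $R=\emptyset$ and $G=UNIV$. The usual proof that $x=2$ at the end adds auxiliary assignments. Instead, take $H=\{1,2\}\times\mathbb Z$, $h_0=(1,0)$ and $own(\kappa,d)=\kappa$. A switch to the other core $j$ replaces $(\kappa,d)$ by $(j,x-d)$, and a switch to the owner does nothing.

Let $e_j$ be $x-d$ when $j$ is the owner, and $d$ otherwise. Then $x=e_1+e_2$, and switches preserve both summands. Let $R_j$ say that $e_j$ is unchanged, and take $G_j=UNIV^H$, $p_j=\{e_j=0\}$ and $q_j=\{e_j=1\}$. All premises hold with $pst=\{x=2\}$. The $e_j$ play the role of subjective auxiliary variables [17], but the scheduler computes them.

### 3.3 Soundness and Completeness of Proof System

Let $\vdash$ denote derivability by the sequential rules, Conseq and Sched.

**Theorem 1 (Soundness and Completeness).** *For every component or parallel system $\sharp$ and every reflexive $G$,*
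$$\vdash\sharp\ \mathbf{sat}\ \langle pre,R,G,pst\rangle\quad\Longleftrightarrow\quad\models\sharp\ \mathbf{sat}\ \langle pre,R,G,pst\rangle .$$
*For a finite-control parallel system of size $N$, every valid judgement has a derivation whose scheduler satisfies $|H|\le2^N$.*

We begin with components, for which the argument is standard (compare [7]).

**Lemma 1.** *The sequential rules and Conseq preserve validity, and they derive every valid judgement about a component.*

*Proof.* Conseq clearly preserves validity. For the other rules, let $\mathcal R$ be the union of the sets of reachable configurations of the premises. For Seq, call these sets $\mathcal R_1$ and $\mathcal R_2$. We apply $\triangleright$ and $\lfloor\cdot\rfloor$ to a set of configurations by applying them to its terms. Consider the following sets.

- Nondt and Await: $(\{c\}\times p)\cup(\{\bot\}\times q)$.
- Seq: $(\mathcal R_1\triangleright c_2)\cup\mathcal R_2$.
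- Cond: $(\{c\}\times p)\cup\mathcal R$.
- While: $(\{c\}\times p)\cup(\mathcal R\triangleright c)\cup(\{\bot\}\times q)$.
- BasicEvt: $(\{c\}\times p)\cup\lfloor\mathcal R\rfloor$.
- Inner: $\lfloor\mathcal R\rfloor$.
- EvtSet: $(\{c\}\times p)\cup(\mathcal R\triangleright c)$.

Each set contains $\{c\}\times p$. By the premises, it is closed under actions and $R$-steps, its actions lie in $G$, and its final configurations have states in $q$. For Await, we use that a terminating run of the body is a computation without environment steps. For Seq, While and EvtSet, we use that the post-condition of the finished part is the pre-condition of its continuation. Tests and triggers lie in $G$ by reflexivity. Hence the conclusion is valid.

For completeness we use induction on $c$. Suppose that $\models c\ \mathbf{sat}\ \langle p,R,G,q\rangle$. Replace $p$ by its closure under $R$, and $q$ by the set of states of reachable final configurations. The judgement remains valid, both sets are now stable, and Conseq recovers the original judgement.

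For Nondt, Await, Cond, BasicEvt and Inner, a violation of a premise directly gives a computation of $c$ that violates the judgement. So the side conditions hold and the judgements in the premises are valid. They are derivable by induction.

For $c_1\triangleright c_2$, let $m$ be the set of states of the final configurations that $c_1$ reaches from $p$ under $R$. Applying $\triangleright\,c_2$ turns a computation of $c_1$ into one of $c$. Every computation of $c_2$ from $m$ continues such a computation. Thus both premises of Seq are valid.

For a loop or an event set, let $I=\{s\mid(c,s)\text{ is reachable}\}$. This set is stable and contains $p$. A computation of the loop body from $I\cap b$, or of a member event from $I$, can be followed by $c$ from a reachable configuration. When it finishes, the term is $c$ again. So the body satisfies $\langle I\cap b,R,G,I\rangle$, and each member event satisfies $\langle I,R,G,I\rangle$. For a loop, we also have $I\setminus b\subseteq q$. The induction hypothesis, While or EvtSet, and Conseq finish the proof. ∎

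To prove Sched sound, we decompose computations of the parallel system.

**Definition 2 (Scheduled Computation).** A scheduled computation is a sequence of pairs $(\vec c,u)$ with $u\in\Sigma\times H$. It starts with $\vec c=\mathcal{PS}$ and $u\in pre\times\{h_0\}$. Each step is a switch, an environment step in $R^H$, or an action of the core $\kappa$ for which $u\in O_\kappa$.

**Lemma 2.** *Assume (S2)–(S5), and assume that the judgements in (S1) are valid. Then, for every scheduled computation and every core $\kappa$:*

*(a) every step other than an action of $\kappa$ lies in $R_\kappa$;*

*(b) the pairs $(c_\kappa,u)$ at the positions with $u\in O_\kappa$, if there are any, form a $(p_\kappa\cap O_\kappa,R_\kappa{\upharpoonright}\kappa)$-computation of $\mathcal{PS}(\kappa)^H$, whose actions are exactly those of $\kappa$.*

*Proof.* It suffices to treat finite computations. We use induction on their length, for all cores at once. The base case follows from (S5).

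Consider a new last step. A switch or an environment step lies in every $R_\kappa$ by (S2). An action of core $j$ starts and ends in $O_j$. By (b) for the prefix, its source is reachable in (S1), so it lies in $G_j{\upharpoonright}j$. By (S4), it lies in $R_\kappa$ for $\kappa\neq j$. This proves (a).

For (b), suppose that the new state is in $O_\kappa$. If the last step is an action of $\kappa$, it extends the local computation by that action. Otherwise, consider the latest earlier position in $O_\kappa$. Core $\kappa$ has not acted since then. By (a) and transitivity, the intervening steps form one environment step in $R_\kappa{\upharpoonright}\kappa$. If there is no such position, $\kappa$ has never acted, and the new state is in $p_\kappa$ by (a), (S3) and (S5). ∎

*Proof of Theorem 1, soundness.* By Lemma 1, it remains to show that Sched preserves validity. Given a $(pre,R)$-computation of $\mathcal{PS}$, insert a switch to the acting core before each action. Starting from $h_0$, this gives a scheduled computation. By Lemma 2(b), every action of $\kappa$ lies in $G_\kappa{\upharpoonright}\kappa\subseteq G^H$.

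Suppose that a final configuration is reached. By Lemma 2(b), the last action of each core $\kappa$ ended in $q_\kappa$. All later steps preserve $q_\kappa$, by Lemma 2(a) and (S3). By (S5), the state is in $pst$. ∎

For completeness, fix a valid judgement about $\mathcal{PS}$, and let $J$ be its set of reachable configurations. The scheduler will store a set of control points for each suspended core. The set for the running core is not stored. It is recovered as the largest set compatible with the other sets and the current state.

**Definition 3 (Residual Scheduler).** Let $H$ consist of the pairs $(\kappa,X)$, where $X=(X_j)_{j\ne\kappa}$ and $\emptyset\ne X_j\subseteq L_j$. Put $own(\kappa,X)=\kappa$. Fix a core $\kappa_0$, and put $h_0=(\kappa_0,(\{\mathcal{PS}(j)\})_{j\ne\kappa_0})$. For $u=(s,(\kappa,X))$, define
$$Z_j(u)=X_j\quad(j\neq\kappa),\qquad Z_\kappa(u)=\Big\{c\in L_\kappa\ \Big|\ (d[\kappa\mapsto c],s)\in J\text{ for all }d\in\prod_{j\ne\kappa}X_j\Big\}.$$
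Call $u$ *proper* if $Z_\kappa(u)\ne\emptyset$. Put $\sigma(u,i)=(i,(Z_j(u))_{j\ne i})$ if $u$ is proper, and $\sigma(u,i)=(i,(L_j)_{j\ne i})$ otherwise. Finally, for $c\in L_j$, let
$$A_j(c)=\{u\mid u\text{ is proper and }c\in Z_j(u)\}.$$

The set $A_j(c)$ serves as the assertion of core $j$ at control point $c$.

**Lemma 3.** *The residual scheduler has the following properties.*

*(a) $pre\times\{h_0\}\subseteq A_j(\mathcal{PS}(j))$ for every $j$.*

*(b) If $(s,h)\in A_j(c_j)$ for every $j$, then $(\vec c,s)\in J$.*

*(c) Every $A_j(c)$ is stable under $Sw\cup R^H$.*

*(d) Let $u=(s,h)\in A_\kappa(c)\cap O_\kappa$, let $(c,s)\to(c',s')$, and put $u'=(s',h)$. Then $(s,s')\in G$ and $u'\in A_\kappa(c')$. Moreover, $u\in A_j(e)$ implies $u'\in A_j(e)$, for all $j\ne\kappa$ and $e\in L_j$.*

*Proof.* Part (a) holds because $\{\mathcal{PS}\}\times pre\subseteq J$. Part (b) follows from the definition of $Z_\kappa$ for the owner $\kappa$.

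For (c), let $u$ be proper. A step in $R^H$ keeps the stored sets. It can only enlarge the owner's set, since $J$ is closed under $R$-steps. Now let a switch to core $i$ lead from $u$ to $v$. Then $Z_j(v)=Z_j(u)$ for $j\ne i$. For $c\in Z_i(u)$ and $d\in\prod_{j\ne i}Z_j(u)$, part (b) gives $(d[i\mapsto c],s)\in J$. Hence $Z_i(u)\subseteq Z_i(v)$. In both cases no set shrinks, so the new state is proper and (c) follows.

For (d), write $h=(\kappa,X)$. For every $d\in\prod_{j\ne\kappa}X_j$, the configuration $(d[\kappa\mapsto c],s)$ is in $J$. It has an action to $(d[\kappa\mapsto c'],s')$, which is therefore in $J$ too. Thus $c'\in Z_\kappa(u')$, and $u'$ is proper. The product is non-empty (by choice, if $\mathcal K$ is infinite), so this action occurs from a reachable configuration and lies in $G$. The last claim holds because $u'$ is proper and the stored sets are unchanged. ∎

*Proof of Theorem 1, completeness.* Lemma 1 covers components. For a parallel system, take the residual scheduler and define
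$$
\begin{aligned}
R_\kappa&=\{(u,v)\mid \text{for all }c\in L_\kappa,\ u\in A_\kappa(c)\text{ implies }v\in A_\kappa(c)\}, & p_\kappa&=A_\kappa(\mathcal{PS}(\kappa)),\\
G_\kappa&=G^H\cap\bigcap_{j\ne\kappa}R_j, & q_\kappa&=\bigcup_{c\in L_\kappa\text{ final}}A_\kappa(c).
\end{aligned}
$$
Each $R_\kappa$ is reflexive and transitive, and each $G_\kappa$ is reflexive. Premise (S2) follows from Lemma 3(c). Premises (S3) and (S4) hold by definition. Premise (S5) follows from Lemma 3(a) and (b), since final configurations in $J$ have states in $pst$.

For (S1), we claim that every reachable local configuration $(c,u)$ satisfies $u\in A_\kappa(c)\cap O_\kappa$. This holds initially. Steps in $R_\kappa{\upharpoonright}\kappa$ preserve it by definition. By Lemma 3(d), actions preserve it and lie in $G_\kappa$. If $c$ is final, the claim gives $u\in q_\kappa$. So the judgement in (S1) is valid, and Lemma 1 derives it over the state space $\Sigma\times H$.

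Finally, encode $(\kappa,X)\in H$ by extending $X$ with $X_\kappa=\emptyset$. This is injective, because the other sets are non-empty. Hence $|H|\le\prod_\kappa2^{|L_\kappa|}=2^N$ for finite control. ∎

The proof works equally well for any set $J$ that contains the initial configurations, is closed under actions and $R$-steps, and respects $G$ and $pst$. With finite control, $\sigma$ and the sets $A_\kappa(c)$ are defined by Boolean combinations of the predicates $(\vec c,s)\in J$ and tests on $h$. No coding of histories is needed.

### 3.4 Safety Verification

A set $I\subseteq\Sigma$ is an *invariant* of $\mathcal{PS}$ with respect to $Init$ if it contains every state of every $(Init,\emptyset)$-computation. The invariant theorem of [1] gives a sufficient condition. We obtain an exact one, using the reflexive relation $G_I=\{(s,s')\mid s\in I\Rightarrow s'\in I\}$.

**Theorem 2 (Invariant Verification).** *$I$ is an invariant of $\mathcal{PS}$ with respect to $Init$ if and only if $Init\subseteq I$ and $\vdash\mathcal{PS}\ \mathbf{sat}\ \langle Init,\emptyset,G_I,UNIV\rangle$.*

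*Proof.* By induction on computations, $I$ is an invariant exactly when it contains $Init$ and no action from a reachable configuration leaves it. Apply Theorem 1. ∎

### 3.5 Deadlock Freedom and Convergence

Deadlock freedom is listed as future work in [1]. We treat it together with convergence, using waiting conditions and well-founded loop measures in the manner of [6, 7]. In this subsection we assume that *atomic blocks terminate*: for each $\mathbf{Await}\ b\ P$ and each $s\in b$, some run of $P$ from $s$ terminates.

A configuration is *blocked* if it is not final and has no action. A computation *diverges* if some one component performs infinitely many actions in it, but only finitely many triggers. For a set $W$ of states, we write $\models_W$ if a judgement is valid, every reachable blocked configuration has its state in $W$, and no $(pre,R)$-computation diverges. Taking $W=\emptyset$ expresses deadlock freedom.

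We obtain $\vdash_W$ by passing $W$ to the premises of each rule, with the following changes.

- Nondt, Await and BasicEvt also require $p\setminus\operatorname{dom}r\subseteq W$, $p\setminus b\subseteq W$ and $p\setminus g\subseteq W$, respectively. The premise about the body of an Await still uses $\vdash$.
- EvtSet requires that $p$ is stable, that $P:\langle p\cap g,p\rangle$ for each member $\mathbf{Event}(l,g,P)$, and that $W$ contains the states of $p$ in which no guard holds.
- In While, $p$ is a union of stable sets $I_\alpha$ indexed by ordinals. The premise about the body becomes $P:\langle I_\alpha\cap b,\bigcup_{\beta<\alpha}I_\beta\rangle$ for each $\alpha$.
- Sched, for $\mathcal K=\{1,\dots,n\}$, uses $\vdash_{W_\kappa}$ in (S1), where $W_\kappa\subseteq\Sigma\times H$. It has the additional premise (S6).

**(S6)** For any $s\in\Sigma$ and $h^0\in H$, put $h^\kappa=\sigma(s,h^{\kappa-1},\kappa)$ for $\kappa=1,\dots,n$. If $(s,h^\kappa)\in q_\kappa\cup W_\kappa$ for every $\kappa$, and $(s,h^\kappa)\in W_\kappa$ for some $\kappa$, then $s\in W$.

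Thus the scheduler detects deadlock by offering the same state to every core in turn.

**Theorem 3 (Deadlock Freedom and Convergence).** *For finite-control parallel systems whose atomic blocks terminate, and for reflexive guarantees, $\vdash_W$ and $\models_W$ coincide.*

*Proof.* **Components.** We extend Lemma 1. A blocked configuration in one of the sets listed there either comes from a premise or is covered by a new side condition. A divergent computation eventually stays within one computation of a premise, unless it returns infinitely often to the head of the loop in the conclusion. The former contradicts that premise. The latter gives an infinite decreasing sequence of ordinals. So the rules are sound.

For completeness, the decompositions in Lemma 1 carry blocked configurations and divergent computations of a part to the whole. For EvtSet we apply them to the bodies. The new side conditions hold because they concern reachable blocked configurations.

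Only While needs more. On the set $I$ of Lemma 1, let $s\succ s'$ if $(c,s)$ leads to $(c,s')$ by actions and $R$-steps, including at least one action. Since there is no divergence, $\succ$ is well-founded and has an ordinal rank function $\rho$. An $R$-step cannot increase $\rho$, because it can be prefixed to any such computation. The sets $I_\alpha=\{s\in I\mid\rho(s)\le\alpha\}$ are therefore stable. Each execution of the body lowers $\rho$, as the rule requires.

**Soundness of Sched.** By Lemma 2(b), divergence of core $\kappa$ would contradict (S1). If a blocked configuration is reached, extend its scheduled computation by switches to $1,\dots,n$. Every core is final or blocked, and at least one is blocked. By Lemma 2(b), the hypothesis of (S6) holds. So the state is in $W$.

**Completeness of Sched.** For $x,y\in J$, let $x\succ_\kappa y$ if $x$ leads to $y$ by finitely many $R$-steps and actions of other cores, followed by one action of $\kappa$ that is not a trigger. This relation is well-founded, since there is no divergence. Its rank $\rho_\kappa$ does not increase under $R$-steps or actions of other cores. It decreases under actions of $\kappa$ other than triggers. Let $\tau$ be an ordinal that bounds all these ranks.

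Repeat Definition 3 with $L_j\times\{\alpha\mid\alpha\le\tau\}$ in place of $L_j$, with $(\mathcal{PS}(j),\tau)$ as the initial point of core $j$, and with $J$ replaced by
$$J^+=\{((c_j,\alpha_j)_j,s)\mid(\vec c,s)\in J\text{ and }\rho_j(\vec c,s)\le\alpha_j\text{ for all }j\}.$$
This set contains the initial configurations and is closed under $R$-steps. So Lemma 3(a)–(c) hold, with the same proofs, for the resulting sets $A_j(c,\alpha)$.

For (d), let $(s,(\kappa,X))\in A_\kappa(c,\alpha)$ and $(c,s)\to(c',s')$. Erasing the ordinals from $\prod_{j\ne\kappa}X_j$ gives a non-empty set $D$, which is finite because control is finite. Put
$$\alpha'=\max_{d\in D}\ \rho_\kappa(d[\kappa\mapsto c'],s').$$
The action does not increase $\rho_j$ for $j\ne\kappa$. Hence the conclusions of (d) hold with $(c',\alpha')$ in place of $c'$. If the action is not a trigger, each ordinal in the maximum is below $\alpha$, so $\alpha'<\alpha$.

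Define $R_\kappa,G_\kappa,p_\kappa,q_\kappa$ from the sets $A_\kappa(c,\alpha)$ as before. Let $W_\kappa$ consist of the pairs $(s,h)$ that lie in some $A_\kappa(c,\alpha)$ with $(c,s)$ blocked. Premises (S2)–(S5) follow as in Theorem 1.

Along a local computation, we can attach to each configuration $(c,u)$ an ordinal $\alpha$ with $u\in A_\kappa(c,\alpha)$. It stays constant on environment steps and decreases on actions other than triggers. As before, actions lie in $G_\kappa$ and final states in $q_\kappa$. In addition, blocked states lie in $W_\kappa$ and there is no divergence. So (S1) is derivable, by the first part of this proof.

Under the hypothesis of (S6), choose $(c_\kappa,\alpha_\kappa)$ with $(s,h^\kappa)\in A_\kappa(c_\kappa,\alpha_\kappa)$, such that each $(c_\kappa,s)$ is final or blocked and at least one is blocked. Switches preserve these sets, so $(s,h^n)$ lies in all of them. By (b), the blocked configuration $(\vec c,s)$ is reachable. Hence $s\in W$. ∎

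## 4 Case Studies

We study two families of systems that need large ghost state. Both proofs splice computations that agree on the ghost state, as in fooling-set arguments for automata [18]. In each family, $\Sigma$ has an error state $err$. For an initial state $s_0$, we put
$$Safe(s_0)=\langle\{s_0\},\emptyset,G_{\Sigma\setminus\{err\}},UNIV\rangle .$$

### 4.1 Saving and Restoring a Permission Set

The first family shows that one bit per control point is essentially optimal for Sched.

**Theorem 4.** *For all $n\ge2$ and $N\ge2n+4$, there is a system with $n$ cores and size $N$, and a valid judgement about it, such that every application of Sched deriving this judgement has $|H|\ge2^{N-n-5}$.*

*Proof.* Partition a set $U$ of $N-n-5$ permissions into non-empty sets $U_1,\dots,U_{n-1}$. Let $V=2^U$, and let $\Sigma$ be the disjoint union of $\{\star,err\}$, $V$ and $V\times V$. Each core runs an event set, as follows.

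| Core | Event | Guard | Body |
|---|---|---|---|
| $0$ | $init$ | $\{\star\}$ | $\mathbf{Nondt}\ (\Sigma\times V)$ |
| $0$ | $hide_i$, for $i=0,1$ | $V$ | $\mathbf{Nondt}\ r_i;;\mathbf{Basic}\ f_i$ |
| $j\ge1$ | $check_a$, for $a\in U_j$ | $\{v\in V: a\in v\}$ | $\mathbf{Basic}\ t_a$ |

The relation $r_i$ takes $v\in V$ to any pair $(v_0,v_1)$ with $v_i=v$, and $f_i(v_0,v_1)=v_i$. The function $t_a$ takes $v\in V$ to $err$ if $a\notin v$. All three leave other states unchanged. Core 0 has six control points and core $j$ has $1+|U_j|$, so the size is $N$.

The system satisfies $Safe(\star)$. Once $init$ has chosen $v$, every $hide_i$ restores $v$, and $check_a$ is triggered only if $a\in v$.

Consider an application of Sched that derives this judgement. For $v\in V$, let $\varpi_v$ be the scheduled computation that switches to core 0, runs $init$ with result $v$, and then switches to $1,\dots,n-1,0$. It ends in a state $(v,h_v)$. We show that the $h_v$ are pairwise distinct.

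Suppose that $h_v=h_w=h$ with $v\ne w$. By symmetry, assume that $a\in v\setminus w$, and let $a\in U_j$. We form two scheduled computations.

1. In $\varpi_v$, let core $j$ trigger $check_a$ during its turn, in a state $u\in O_j$. A trigger changes no state, so the later switches are unaffected. At the end, let core 0 trigger $hide_0$ and move to $((v,w),h)$.
2. After $\varpi_w$, let core 0 run $hide_1$, passing through $((v,w),h)$ to $(w,h)$. Then switch to core $j$, reaching $u'=(w,\sigma(w,h,j))$.

By Lemma 2(a) and transitivity, $R_j$ relates $u$ to $((v,w),h)$, and it relates that state to $u'$. Hence $(u,u')\in R_j{\upharpoonright}j$. By Lemma 2(b), the control point of core $j$ inside $check_a$ is reachable in (S1) with state $u$. It is therefore also reachable with state $u'$. Its action there takes $w$ to $err$, contradicting (S1) and (S4). Thus $|H|\ge|V|=2^{N-n-5}$. ∎

### 4.2 A Monitored Mailbox

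The second family gives a lower bound that does not depend on the choice of rules. We first define what it means to use event bodies only through their specifications.

**Definition 4 (Certificate).** A *$k$-certificate* for $\mathcal{PS}\ \mathbf{sat}\ \varphi$ is a set $\Gamma$ of valid judgements $P^H\ \mathbf{sat}\ \psi$, where $P$ is an event body of $\mathcal{PS}$ and $|H|\le k$. It must have the following property: whenever the bodies are replaced by programs that satisfy their respective judgements in $\Gamma$, the resulting system satisfies $\varphi$.

The set $\Gamma$ may be infinite. Its judgements may use different sets $H$, and their relies may update the ghost state nondeterministically. A derivation by validity-preserving rules yields a certificate whenever it refers to the bodies only through such judgements. For systems of event sets, the rules of [1] thus yield 1-certificates. Theorem 1 yields $2^N$-certificates when control is finite.

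**Theorem 5.** *For every $m\ge1$, there is a system of $m+1$ event sets, with $2m+2$ states and size at most $13m+5$, and a valid judgement about it that has no $k$-certificate with $k<2^m$. In particular, the proof system of [1] is incomplete.*

*Proof.* Let $M=\{1,\dots,m\}\times\{0,1\}$ be the set of messages, and let $\Sigma=M\cup\{idle,err\}$. For $a=(i,b)$, call $i$ the *index* of $a$, and put $\bar a=(i,1-b)$. For $a\in M$ and $A\subseteq M$, define
$$
\begin{aligned}
put(a)&=\mathbf{Await}\ \{idle\}\ (\mathbf{Basic}\ \lambda s.\,a), & drain(A)&=\mathbf{While}\ M\ take(A),\\
take(A)&=\mathbf{Await}\ A\ (\mathbf{Basic}\ \lambda s.\,idle), & fail&=\mathbf{Basic}\ \lambda s.\,err .
\end{aligned}
$$
We call an action of $take$ a *consumption*. Each core has a single event, with guard $\Sigma$. Core $i\in\{1,\dots,m\}$ is a producer with body $put(i,0);;put(i,1)$. Core 0 is a monitor with body
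$$P=drain(M);;D;;drain(M);;fail .$$
Here $D$ is a chain of $2m-1$ conditionals which, when evaluated in state $a\in M$, selects the branch
$$take(\{a\});;drain(M\setminus\{\bar a\});;take(\{a\}).$$
Each producer has three control points. The monitor has at most $1+2+(2m-1)+8m+2+1=10m+5$.

The monitor reaches $fail$ only after consuming some $a$ twice with no $\bar a$ in between. But messages are consumed in the order of their production, and each producer alternates between its two messages. So the system satisfies $Safe(idle)$.

Let $\ell=2^m$. Using a Gray code, choose indices $i_1,\dots,i_\ell$ so that the $\ell$ non-empty prefixes have distinct vectors of occurrence counts modulo 2. Let $a_t=(i_t,b_t)$, where $b_t$ is the parity of the number of earlier occurrences of $i_t$. Put
$$Q=take(\{a_1\});;\cdots;;take(\{a_\ell\});;fail .$$
The producers can supply $a_1,\dots,a_\ell$ in this order, so replacing $P$ by $Q$ makes $err$ reachable. It therefore suffices to prove the following claim: *if $|H|<2^m$, then every specification $\langle p,R,G,q\rangle$ that is valid for $P^H$ is valid for $Q^H$.*

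Take a $(p,R)$-computation of $Q^H$. We let $P^H$ follow its steps by inserting tests, which do not change the state. A test of $drain$ placed immediately before a consumption sees a message and enters the loop. A test placed immediately after a consumption sees $idle$ and leaves the loop. In particular, $P^H$ can perform all the consumptions within its first $drain(M)$. So they all lie in $G$.

Now suppose that the computation executes $fail$. Since $|H|<\ell$, two consumptions, numbered $t<t'$, end in the same state $(idle,h)$. Repeat the segment between these two occurrences of $(idle,h)$. The new sequence still starts in $p$, and its environment steps still lie in $R$. It consumes the word $xyyz$, where $x=a_1\cdots a_t$, $y=a_{t+1}\cdots a_{t'}$, and $z$ is the remainder.

By the choice of indices, some index $i$ occurs an odd number of times in $y$. The messages with index $i$ alternate in $y$, so the first and the last of them are the same message $a$. Therefore
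$$xyyz=x'\,a\,y'\,a\,z',$$
where $x'$ is non-empty and $y'$ contains no message with index $i$.

The program $P^H$ can follow the new sequence. It consumes $x'$ in its first loop and leaves that loop immediately afterwards. It evaluates $D$ immediately before consuming $a$. It consumes $ay'a$ in the selected branch and $z'$ in the last loop. If $y'$ or $z'$ is empty, it leaves the corresponding loop immediately after the preceding consumption.

It then performs the same $fail$ action as $Q^H$, between the same states of $\Sigma\times H$, followed by the same environment steps. Hence this action lies in $G$, and all subsequent states lie in $q$. This proves the claim. ∎

## 5 Discussion and Conclusion

One rule for parallel composition, together with two small relaxations of the sequential rules, makes rely-guarantee reasoning for π-Core relatively complete for reflexive guarantees. The table summarizes the worst-case number of ghost bits for finite-control systems of size $N$.

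| Method | Sufficient | Necessary |
|---|---|---|
| Sched, with $n\ge2$ cores and $N\ge2n+4$ | $N$ | $N-n-5$ |
| Any certificate, with the number of cores unrestricted | $N$ | $\Omega(N)$ |

Leaving the handlers untouched has a cost. With two cores, ghost assignments can record both program counters in $O(\log N)$ bits, whereas a scheduler may need $N-7$ bits.

In return, the method does not depend on the language of the handlers. Lemmas 2 and 3 use only that components are transition systems whose final terms have no actions. Sched therefore turns any logic that is sound and complete for such components, read over $\Sigma\times H$, into one for their parallel composition. This suits the design of [2, 3], where third-party logics are reused as they stand.

Our proofs have not been mechanized. Theorem 3 requires finite control, and it does not cover progress that depends on fairness. Theorem 5 uses a growing number of cores, and we do not know whether arbitrary certificates need $\Omega(N)$ bits when that number is fixed.
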